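# Weak signals without a bet on sparsity: honest detection and a harmonic mean law

Claude

*Autonomous unpublished manuscript*

SUMMARY. Procedures for detecting weak signals draw their power from sparsity of the regression coefficients and of the precision matrix, and their error guarantees can fail when sparsity does. The full-model t-test needs no sparsity, but with n observations and p predictors its effective sample size is only about n − p. We determine how much of this loss can be recovered by a test that keeps its level for all coefficients and all covariance matrices. For Gaussian designs with p/n tending to a constant in (0, 1), the optimal effective sample size at sparse models is the harmonic mean of n and n − p. Thus exactly half of the variance inflation can be removed. We also obtain the optimal power in closed form as a function of the total strength of the weak signals left out of the sparse model. An explicit test attains it, and this test is valid in finite samples after any selection of a given number of variables from the same data.

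KEY WORDS: high-dimensional data, honest inference, partial correlation, post-selection inference, weak signal detection.

## 1 Introduction

We work with the linear model

$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon, \tag{1}$$

where the rows of the $n\times p$ matrix $\mathbf X$ are independent $N(\mathbf 0,\boldsymbol\Sigma)$ vectors and $\boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2\mathbf I_n)$ is independent of $\mathbf X$. All of $\boldsymbol\beta$, $\sigma$ and $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$ are unknown, and $p<n$ is of the same order as $n$. The task is to decide whether a given predictor, say $X_1$, is a signal. Its strength is measured by $\rho$, its partial correlation with the response given the other predictors.

Li et al. (2019), building on Gao et al. (2017), proposed to find weak signals by exploiting two kinds of sparsity, that of $\boldsymbol\beta$ and that of $\boldsymbol\Omega$. Under such assumptions, debiasing and double selection give one-sided tests with power $\Phi(\sqrt n\rho-z_\alpha)+o(1)$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Belloni et al., 2014). However, the "weak but correlated" signals emphasized by Li et al. (2019) are precisely what can invalidate these tests. When many variables are weakly related to both $y$ and $X_1$, selection misses them, and their combined effect is attributed to $X_1$.

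The full-model $t$-test is immune to this problem. Its power is $\Phi(\sqrt m\rho-z_\alpha)+o(1)$, where $m=n-p+1$. We ask how weak a signal can be detected if sparsity may be used for power but not for validity.

Existing results suggest that $m$ cannot be improved. Hoff and Yu (2019) and Sengupta and Janson (2024) construct exact procedures that benefit from structure in $\boldsymbol\beta$, and the latter come close to the one-sided $t$-test. No test that is valid conditionally on $\mathbf X$ can asymptotically do better. This follows from the Neyman–Pearson lemma, applied to $\mathbf X\boldsymbol\beta$ and its projection on the other columns. Armstrong and Kolesár (2018) and Cai and Guo (2017) give further limits on adaptation.

We show that in model (1) the optimal effective sample size is neither $n$ nor $m$. It is their harmonic mean $n_H$, defined by

$$\frac1{n_H}=\frac12\left(\frac1n+\frac1m\right). \tag{2}$$

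To see why, scale $X_1$ and $y$ to have unit variance given the other predictors. Their sum and difference, divided by $\sqrt2$, then have residual variances $1+\rho$ and $1-\rho$. Detecting $\rho>0$ amounts to showing that the first variance exceeds the second. Omitted variables can only inflate a residual variance. Hence the claim that the first is large requires the full model, with $m$ degrees of freedom. The claim that the second is small may rest on any small model, correct or not, with nearly $n$ degrees of freedom. Comparing the two estimates gives (2).

Two classical ideas underlie this argument. The link between a correlation and the variances of a sum and a difference is due to Pitman (1939) and Morgan (1939). The asymmetry between the two one-sided tests of a normal variance, with its Gaussian least favorable prior, is due to Lehmann and Stein (1948).

Among related results, Brown (1990) and Spiess (2017) used randomness of the design to improve the estimation of one coefficient whose regressor is known to be uncorrelated with the others. Li and Müller (2021) improve on the $t$-test under a known bound on the effect of the controls. Kolesár et al. (2023) test sparsity by comparing residual sums of squares, and Yüzbaşı (2026) tests a submodel selected on separate data. To our knowledge, the law (2) and its extension to weak signals are new.

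Section 2 describes the test and gives its finite-sample validity. Section 3 establishes its optimality, and Section 4 illustrates the size of the gain. Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2 Methods

### 2.1 Notation

Write $\mathbf X=(\mathbf x_1,\mathbf Z)$ and let $\mathbf z=(X_2,\ldots,X_p)^{\rm T}$, with covariance matrix $\boldsymbol\Sigma_Z$. Put

$$q=p-1,\qquad m=n-q\ge2,\qquad \nu=\left(\frac1m+\frac2q\right)^{-1}=\frac{mq}{n+m},$$

so that $n_H=m+\nu$. Let $\mathbf P$ be the projection on the column space of $\mathbf Z$, and let $\mathbf M=\mathbf I_n-\mathbf P$. For $\mathcal S\subset\{2,\ldots,p\}$, $\mathbf P_{\mathcal S}$ is the projection on the columns indexed by $\mathcal S$. We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max(a,0)$, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

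### 2.2 Defining weak signals and honest detection

Regressing $X_1$ and $y$ on $\mathbf z$ gives

$$\mathbf x_1=\mathbf Z\boldsymbol\gamma+\tau\boldsymbol\xi_1,\qquad \mathbf y=\mathbf Z\boldsymbol\delta+\omega\boldsymbol\xi_2. \tag{3}$$

Here $\gamma_j=-\Omega_{1j}/\Omega_{11}$, $\delta_j=\beta_j+\beta_1\gamma_j$, $\tau^2=1/\Omega_{11}$ and $\omega^2=\sigma^2+\beta_1^2\tau^2$. The rows of $(\boldsymbol\xi_1,\boldsymbol\xi_2)$ are independent of $\mathbf Z$ and are standard bivariate normal with correlation

$$\rho=\beta_1/(\beta_1^2+\sigma^2\Omega_{11})^{1/2}.$$

The parameters $\vartheta=(\boldsymbol\Sigma_Z,\boldsymbol\gamma,\boldsymbol\delta,\tau,\omega,\rho)$ vary freely, and $\beta_1=0$ if and only if $\rho=0$. We call a test $\phi$ *honest* at level $\alpha$ if $E_\vartheta\phi\le\alpha$ for every $\vartheta$ with $\rho=0$. We consider alternatives $\rho>0$; the other sign is handled by replacing $\mathbf y$ with $-\mathbf y$.

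Suppose that up to $s$ variables may be treated as strong. The *weak-signal energy* is what the best such set leaves unexplained:

$$\Lambda_s(\vartheta)=n\min_{|\mathcal S|\le s}\left\{\frac{\operatorname{var}(\mathbf z^{\rm T}\boldsymbol\gamma\mid\mathbf z_{\mathcal S})}{\tau^2}+\frac{\operatorname{var}(\mathbf z^{\rm T}\boldsymbol\delta\mid\mathbf z_{\mathcal S})}{\omega^2}\right\}. \tag{4}$$

In particular, $\Lambda_s=0$ if at most $s$ of the other predictors are signals or are partially correlated with $X_1$. Let $\mathcal W(\rho,\lambda)$ be the set of all $\vartheta$ with partial correlation $\rho$ and $\Lambda_s(\vartheta)\le\lambda$.

### 2.3 Difference-assisted post-selection test (DA-PST)

Fix $\alpha\le1/2$ and $s\le q$. Put $\alpha'=\alpha(1-1/n)$ and

$$b_n=2(s+1)+3\log\left\{\binom qs\frac n\alpha\right\}.$$

Step 1 (Full-model score): Compute $\hat\tau^2=\|\mathbf M\mathbf x_1\|^2/m$, $\hat\omega^2=\|\mathbf M\mathbf y\|^2/m$ and the sample partial correlation $r=\mathbf x_1^{\rm T}\mathbf M\mathbf y/(m\hat\tau\hat\omega)$. Let $F_1$ be the null distribution function of $r$, and set $T_1=\Phi^{-1}\{F_1(r)\}$. This is the normal score of the usual $t$-test.

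Step 2 (Variable selection): Choose a set $\hat{\mathcal S}\subset\{2,\ldots,p\}$ with $|\hat{\mathcal S}|\le s$. Any rule may be used, and it may use all the data.

Step 3 (Difference score): Compute

$$\mathbf d=\frac1{\sqrt2}\left(\frac{\mathbf x_1}{\hat\tau}-\frac{\mathbf y}{\hat\omega}\right),\qquad D=\frac1q\|(\mathbf P-\mathbf P_{\hat{\mathcal S}})\mathbf d\|^2 .$$

Set $T_2=-\Phi^{-1}\{F_2(D)\}$, where $F_2$ is the distribution function of

$$D_0=\frac12\left(\frac m{C_1}+\frac m{C_2}\right)\frac{C_0-b_n}{q} \tag{5}$$

for independent $C_0\sim\chi^2_q$ and $C_1,C_2\sim\chi^2_m$. Thus $T_2$ is large when the unselected variables explain *less* of $\mathbf d$ than noise would under the null hypothesis.

Step 4 (Combination): For a nonrandom weight $w\ge0$, define the tests

$$\phi_w=1\left\{\frac{T_1+wT_2}{\sqrt{1+w^2}}>z_{\alpha'}\right\},\qquad \phi_*=1\left\{(T_1)_+^2+(T_2)_+^2>c_*^2\right\}, \tag{6}$$

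where $c_*>0$ solves $1-\Phi(c_*)+\frac14e^{-c_*^2/2}=\alpha'$.

The following lemma shows that $T_2$ can be treated as a second, independent piece of evidence about $\beta_1$.

**Lemma 2.1.** *Let $\rho=0$ and condition on any $\mathbf Z$ of rank $q$. There are independent $N(0,1)$ variables $G_1$ and $G_2$ such that $T_1=G_1$ and, with probability at least $1-\alpha/n$, $T_2\le G_2$ for every choice of $\hat{\mathcal S}$. Consequently, $\phi_w$ and $\phi_*$ have level $\alpha$ conditionally on $\mathbf Z$, and are honest for every $n$ and every selection rule.*

### 2.4 Selection of tuning parameters

The size $s$, the weight $w$ and the selection rule affect only the power. The default weight is $w_0=\sqrt{\nu/m}$. For the small levels used in variable selection we recommend $\phi_*$, which needs no weight.

Unless stated otherwise, $\hat{\mathcal S}$ minimizes $D$ over sets of size at most $s$. This choice requires no condition on $\boldsymbol\Sigma$. At sparse models it can be replaced by any rule satisfying

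$$\hat\Lambda(\hat{\mathcal S})=o_P(\sqrt n),\quad\text{where}\quad\hat\Lambda(\mathcal S)=\frac{\|(\mathbf P-\mathbf P_{\mathcal S})\mathbf Z\boldsymbol\gamma\|^2}{\tau^2}+\frac{\|(\mathbf P-\mathbf P_{\mathcal S})\mathbf Z\boldsymbol\delta\|^2}{\omega^2}. \tag{7}$$

For example, suppose that $\boldsymbol\gamma$ and $\boldsymbol\delta$ have at most $s_0=o(s)$ nonzero entries and that the eigenvalues of $\boldsymbol\Sigma$ are bounded away from zero and infinity. The union of the Lasso supports for the two regressions in (3) then has size $O_P(s_0)$, and $\hat\Lambda=O_P(s_0\log p)$ (Belloni and Chernozhukov, 2013). Under (A2) below, this gives a polynomial-time rule satisfying (7).

## 3 Asymptotic properties

All quantities may depend on $n$, except the positive constants $\kappa$ and $A$. We use the following conditions.

(A1) $p/n\to\kappa\in(0,1)$.

(A2) $s\log p=o(\sqrt n)$.

(A3) $n^{-A}\le\alpha\le1/2$.

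(A4) $\rho>0$ and $\rho=O(\sqrt{\log p/n})$.

(A1) is the regime in which the full model can be fitted but has a first-order cost. (A2) is the usual sparsity condition for debiased inference, and here it restricts only the number of strong variables. (A3) covers both fixed levels and Bonferroni levels. (A4) says that the target signal is weak. No $\beta$-min, faithfulness or eigenvalue condition is imposed.

Define

$$\Delta(\rho,\lambda)=\left\{m\rho^2+\nu\left(\rho-\frac\lambda q\right)_+^2\right\}^{1/2}. \tag{8}$$

**Theorem 3.1.** *Under (A1)–(A4), for every sequence $\lambda\ge0$,*

$$\sup_{\phi\ {\rm honest}}\ \inf_{\vartheta\in\mathcal W(\rho,\lambda)}E_\vartheta\phi=\Phi\{\Delta(\rho,\lambda)-z_\alpha\}+o(1).$$

*This power is attained by $\phi_w$ with $w=w_0\{1-\lambda/(q\rho)\}_+$.*

The first term in (8) is the information used by the $t$-test, and the second is what selection can honestly add. The second term decreases as weak signals accumulate, and it vanishes exactly when their energy reaches $q\rho$. Taking $\lambda=0$ gives the law (2).

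**Corollary 3.2.** *Under (A1)–(A4), the largest power that an honest test can guarantee on $\mathcal W(\rho,0)$ is*

$$\Phi(\sqrt{n_H}\,\rho-z_\alpha)+o(1).$$

*It is attained by $\phi_{w_0}$, which does not depend on $\rho$. The same power is guaranteed with any selection rule satisfying (7).*

When $\alpha\to0$, a single test is optimal for all $\rho$ and $\lambda$.

**Theorem 3.3.** *Assume (A1)–(A3) and $\alpha\to0$. Uniformly over all $\vartheta$ with $\rho>0$,*

$$E_\vartheta\phi_*\ge\Phi\{\Delta(\rho,\Lambda_s(\vartheta))-z_\alpha\}-o(1).$$

Since $\Delta\ge\sqrt m\rho$, the test $\phi_*$ is asymptotically at least as powerful as the one-sided $t$-test at every parameter value. At sparse models its detection threshold is strictly lower.

The next theorem shows that the bound $n_H$ is not caused by taking a worst case, and that both kinds of sparsity are needed for any gain.

**Theorem 3.4.** *Assume (A1)–(A4), and let $\phi$ be honest.*

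*(i) Suppose that $\alpha\to0$, or that $\phi$ has level $\alpha$ conditionally on $\mathbf Z$. Then, along every sequence $\vartheta$ with partial correlation $\rho$,*

$$E_\vartheta\phi\le\Phi(\sqrt{n_H}\,\rho-z_\alpha)+o(1).$$

*This holds even if $\phi$ is designed for that sequence.*

*(ii) Among the $\vartheta$ with partial correlation $\rho$, consider either those with $\beta_2=\cdots=\beta_p=0$, or those with $\Omega_{12}=\cdots=\Omega_{1p}=0$. Over each class, the infimum of $E_\vartheta\phi$ is at most $\Phi(\sqrt m\rho-z_\alpha)+o(1)$.*

These results give the constant in the $\sqrt{\log p/n}$ detection threshold. Let $\rho_j$ be the partial correlation of $X_j$ with $y$, and put

$$\rho^*=\left\{\left(\frac1n+\frac1m\right)\log p\right\}^{1/2}.$$

**Corollary 3.5.** *Assume (A1)–(A2), and fix $\alpha_0,\epsilon\in(0,1)$. Apply $\phi_*$ to each predictor, with both signs, at level $\alpha_0/(2p)$. For all $(\boldsymbol\beta,\boldsymbol\Sigma,\sigma)$, each null predictor is then selected with probability at most $\alpha_0/p$.*

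*If $|\rho_j|\ge(1+\epsilon)\rho^*$, and at most $s$ other predictors are signals or are partially correlated with $X_j$, then $X_j$ is selected with probability tending to one. If $|\rho_j|\le(1-\epsilon)\rho^*$, then every rule with the same guarantee for null predictors selects $X_j$ with probability tending to zero.*

Finally, the gain does not depend on normality.

**Theorem 3.6.** *Assume (A1)–(A2) and fix $\alpha$. In (3), let $\mathbf Z$ be nonrandom of rank $q$, with $\sum_i(P_{ii}-q/n)^2=o(n)$. Let $\boldsymbol\xi_2=\rho\boldsymbol\xi_1+\sqrt{1-\rho^2}\,\boldsymbol\eta$, where the $2n$ entries of $\boldsymbol\xi_1$ and $\boldsymbol\eta$ are independent and uniformly sub-Gaussian, with mean zero and variance one.*

*Then $\phi_{w_0}$ has size at most $\alpha+o(1)$, uniformly over $(\boldsymbol\gamma,\boldsymbol\delta,\tau,\omega)$ and over selection rules. If $\boldsymbol\gamma$ and $\boldsymbol\delta$ are supported on a common set of size $s$ and $\rho=O(n^{-1/2})$, its power under the default rule is $\Phi(\sqrt{n_H}\,\rho-z_\alpha)+o(1)$.*

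The leverage condition holds in probability for Gaussian $\mathbf Z$ with any covariance matrix, because each $P_{ii}$ is then Beta$(q/2,m/2)$.

## 4 A numerical illustration

Table 1 evaluates the limiting formulas at sparse models, for $\alpha=0.025$ and $\sqrt n\rho=4$. The entries are not simulation results. The efficiency of DA-PST relative to the $t$-test is $n_H/m\to2/(2-\kappa)$, which approaches two as $\kappa$ approaches one.

Table 1: Limiting power of one-sided tests

| $\kappa$ | $n_H/m$ | $t$-test (honest) | DA-PST (honest) | Debiased test (assumes sparsity) |
|---|---|---|---|---|
| 0.25 | 1.14 | 0.93 | 0.96 | 0.98 |
| 0.50 | 1.33 | 0.81 | 0.90 | 0.98 |
| 0.75 | 1.60 | 0.52 | 0.72 | 0.98 |
| 0.90 | 1.82 | 0.24 | 0.40 | 0.98 |

## 5 Discussion

Sparsity of $\boldsymbol\beta$ and $\boldsymbol\Omega$ improves the detection of weak signals even when it is not trusted. On the variance scale, half of its benefit can be had without assuming it, and the other half cannot.

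When $p>n$, DA-PST can follow a screening step such as that of Li et al. (2019). Suppose that $q\le n-2$ controls are retained using independent data, and that they include either all the other signals or all the variables partially correlated with $X_1$. Let $\beta_1=0$. In the first case, the residual of $y$ on the retained controls is independent of $X_1$. In the second, the residual of $X_1$ is independent of $y$. Either way $\rho=0$ in the reduced model, so Lemma 2.1 applies.

Three limitations remain. We have not shown that (A2) is necessary. At a fixed level, $\phi_{w_0}$ loses its power when the weak-signal energy is large, whereas $\phi_*$ avoids this at the cost of a larger critical value. Lastly, the optimality in Corollary 3.5 concerns rules that control the error for each predictor. It does not cover rules that control only an overall error rate and allocate it adaptively.

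## 6 Appendix

Limits are taken along arbitrary sequences of parameter values, which gives the stated uniformity. We use three published results.

(R1) If $\boldsymbol\xi$ is a centered sub-Gaussian vector with variance proxy $v$, and $\boldsymbol\Pi$ is a projection of rank at most $k$, then $P\{\|\boldsymbol\Pi\boldsymbol\xi\|^2>v(2k+3t)\}\le e^{-t}$ for $t>0$ (Hsu et al., 2012).

(R2) By Cramér's theorem, each tail of $(\chi^2_k-k)/\sqrt{2k}$ at $\pm u$ equals $\{1+o(1)\}\{1-\Phi(u)\}$, uniformly for $0\le u\le k^{1/7}$ (Petrov, 1975, Chapter VIII).

(R3) Consider a symmetric quadratic form with zero diagonal, in independent standardized variables with bounded fourth moments. If the ratio of its operator norm to its Frobenius norm tends to zero, then the standardized form is asymptotically normal (de Jong, 1987).

We start with a decomposition that holds in the Gaussian model for every $\rho$. Put $a_1=\tau/\hat\tau$ and $a_2=\omega/\hat\omega$, and let $\mathcal F$ be generated by $(\mathbf Z,\mathbf M\mathbf x_1,\mathbf M\mathbf y)$. Given $\mathbf Z$, the matrices $\mathbf P(\boldsymbol\xi_1,\boldsymbol\xi_2)$ and $\mathbf M(\boldsymbol\xi_1,\boldsymbol\xi_2)$ are independent. Therefore

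$$\mathbf P\mathbf d=\boldsymbol\mu+\sqrt V\boldsymbol\zeta,\qquad \boldsymbol\mu=\frac{\mathbf Z}{\sqrt2}\left(\frac{\boldsymbol\gamma}{\hat\tau}-\frac{\boldsymbol\delta}{\hat\omega}\right),\qquad V=\frac{a_1^2+a_2^2}2-\rho a_1a_2, \tag{9}$$

where $\boldsymbol\mu$ and $V$ are $\mathcal F$-measurable and $\boldsymbol\zeta\mid\mathcal F\sim N(\mathbf 0,\mathbf P)$. In particular, $C_0=\|\boldsymbol\zeta\|^2$ is $\chi^2_q$ and is independent of $\mathcal F$.

Let $\boldsymbol\Pi_{\mathcal S}$ project on the span of $\boldsymbol\mu$ and the columns indexed by $\mathcal S$. Define

$$\mathcal A=\left\{\max_{|\mathcal S|\le s}\|\boldsymbol\Pi_{\mathcal S}\boldsymbol\zeta\|^2\le b_n\right\}.$$

The maximum is attained on a set of size $s$, so (R1) and a union bound give $P(\mathcal A^c\mid\mathcal F)\le\alpha/n$.

*Proof of Lemma 2.1.* The quantity $qD$ is the squared distance from $\mathbf P\mathbf d$ to the span of the selected columns. Adding $\boldsymbol\mu$ to that span can only reduce the distance. Hence, on $\mathcal A$,

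$$qD\ge V\left(\|\boldsymbol\zeta\|^2-\|\boldsymbol\Pi_{\hat{\mathcal S}}\boldsymbol\zeta\|^2\right)\ge V(C_0-b_n).$$

When $\rho=0$, the vectors $\mathbf M\boldsymbol\xi_1$ and $\mathbf M\boldsymbol\xi_2$ are independent standard Gaussian vectors in an $m$-dimensional space. Their squared lengths $C_i=m/a_i^2$ are independent of their directions, and hence of $r$. So $V(C_0-b_n)/q$ has the law (5) and is independent of $r$.

Take $G_1=T_1$ and $G_2=-\Phi^{-1}[F_2\{V(C_0-b_n)/q\}]$. These are independent $N(0,1)$ variables, and $T_2\le G_2$ on $\mathcal A$. Both tests in (6) are nondecreasing in $T_2$, and both reject with probability $\alpha'$ when applied to $(G_1,G_2)$. Their size is thus at most $\alpha'+\alpha/n=\alpha$. □

Call a sequence of random variables $R_n$ *negligible* if $P(|R_n|>\epsilon)=O(n^{-L})$ for all fixed $\epsilon,L>0$.

**Lemma 6.1.** *Assume (A1)–(A3), and fix $B>0$. If $W_n$ is a standard normal variable plus a negligible term, then $\Phi^{-1}\{P(W_n\le u)\}=u+o(1)$ uniformly for $|u|\le B\sqrt{\log n}$. In particular, in this range,*

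$$\Phi^{-1}\{F_1(u/\sqrt m)\}=u+o(1),\qquad \Phi^{-1}\{F_2(1+u/\sqrt\nu)\}=u+o(1).$$

*Proof.* For all fixed $\epsilon$ and $L$,

$$\Phi(u-\epsilon)-O(n^{-L})\le P(W_n\le u)\le\Phi(u+\epsilon)+O(n^{-L}).$$

In the stated range, the normal density is bounded below by a fixed power of $1/n$. Taking $L$ large, the probability eventually lies between $\Phi(u-2\epsilon)$ and $\Phi(u+2\epsilon)$. This proves the first claim.

Let $C\sim\chi^2_k$ with $k$ of order $n$. By (R2), $(C-k)/\sqrt{2k}$ differs from the exact normal score of $C$ by a negligible term. It is also at most $\log n$ in absolute value, outside an event of probability $O(n^{-L})$ for every $L$.

Let $N_0,N_1,N_2$ be the normal scores of the variables in (5). Since $b_n=o(\sqrt n)$, a Taylor expansion shows that $\sqrt\nu(D_0-1)$ differs by a negligible term from

$$\sqrt\nu\left\{\sqrt{2/q}\,N_0-(N_1+N_2)/\sqrt{2m}\right\}\sim N(0,1).$$

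Under the null hypothesis, $\sqrt m\,r$ has the law of $\sqrt mN/(N^2+C)^{1/2}$, with independent $N\sim N(0,1)$ and $C\sim\chi^2_{m-1}$. This is $N$ plus a negligible term. The first claim now gives both expansions. □

**Lemma 6.2.** *Under (A1)–(A4), there are variables $(H_1,H_2)$ converging in law to $N(\mathbf 0,\mathbf I_2)$ such that*

$$T_1=\sqrt m\rho+H_1+o_P(1).$$

*Suppose also that $\Lambda_s\le\lambda\le q\rho$ and the default rule is used, or that $\lambda=0$ and (7) holds. Then*

$$T_2\ge\sqrt\nu(\rho-\lambda/q)+H_2-o_P(1).$$

*Proof.* Put $C_\pm=\|\mathbf M(\boldsymbol\xi_1\pm\boldsymbol\xi_2)\|^2/\{2(1\pm\rho)\}$. These are independent $\chi^2_m$ variables, independent of $C_0$. Let $U_\pm=(C_\pm-m)/\sqrt{2m}$ and $U_0=(C_0-q)/\sqrt{2q}$, and define

$$H_1=\frac{U_+-U_-}{\sqrt2},\qquad H_2=\sqrt\nu\left(\frac{U_++U_-}{\sqrt{2m}}-\sqrt{\frac2q}\,U_0\right).$$

The central limit theorem gives the stated limit. We have $a_i=1+O_P(n^{-1/2})$ and the exact identities

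$$r=a_1a_2\,\frac{(1+\rho)C_+-(1-\rho)C_-}{2m},\qquad \frac{a_1^{-2}+a_2^{-2}}2=\frac{(1+\rho)C_++(1-\rho)C_-}{2m}. \tag{10}$$

Since $\rho\to0$, the first identity gives $\sqrt m\,r=\sqrt m\rho+H_1+o_P(1)$. Lemma 6.1 then yields the expansion of $T_1$. The second identity and (9) give

$$VC_0/q=1-\rho-H_2/\sqrt\nu+o_P(n^{-1/2}). \tag{11}$$

For any $\mathcal S$, put $\boldsymbol\mu_{\mathcal S}=(\mathbf P-\mathbf P_{\mathcal S})\boldsymbol\mu$. Then $\|\boldsymbol\mu_{\mathcal S}\|^2\le\max(a_1^2,a_2^2)\hat\Lambda(\mathcal S)$, and

$$\|(\mathbf P-\mathbf P_{\mathcal S})\mathbf d\|^2\le VC_0+\|\boldsymbol\mu_{\mathcal S}\|^2+2\sqrt V\boldsymbol\mu_{\mathcal S}^{\rm T}\boldsymbol\zeta. \tag{12}$$

For the default rule, $qD$ is at most the left side of (12) at the nonrandom set $\mathcal S$ attaining (4). Replacing the sample regressions on the columns in $\mathcal S$ by the population regressions shows that $\hat\Lambda(\mathcal S)\le\lambda\{1+O_P(n^{-1/2})\}$. Given $\mathcal F$, the variable $\boldsymbol\mu_{\mathcal S}^{\rm T}\boldsymbol\zeta$ is $N(0,\|\boldsymbol\mu_{\mathcal S}\|^2)$. Since $\lambda=O(\sqrt{n\log n})$, we obtain

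$$qD\le VC_0+\lambda+o_P(\sqrt n). \tag{13}$$

Under (7), apply (12) with $\mathcal S=\hat{\mathcal S}$. The vector $\boldsymbol\mu_{\hat{\mathcal S}}$ lies in the range of $\boldsymbol\Pi_{\hat{\mathcal S}}$. So, on $\mathcal A$,

$$|\boldsymbol\mu_{\hat{\mathcal S}}^{\rm T}\boldsymbol\zeta|\le\|\boldsymbol\mu_{\hat{\mathcal S}}\|\sqrt{b_n}=o_P(\sqrt n),$$

and (13) holds with $\lambda=0$.

By (11) and (13), $\sqrt\nu(D-1)\le-\sqrt\nu(\rho-\lambda/q)-H_2+o_P(1)$. The bound for $T_2$ follows from Lemma 6.1 and the monotonicity of $F_2$. □

For the converse bounds, we need a prior under which the omitted effect is isotropic in the column space of $\mathbf Z$. A prior cannot depend on the random matrix $\mathbf Z$, so we let the covariance matrix depend on the coefficients instead. Priors that couple the two also appear in Cai and Guo (2017) and Verzelen and Gassiat (2018).

Draw $\mathbf h\in\mathbb R^q$ with density proportional to $(1+\|\mathbf h\|^2)^{-n/2}$, which is integrable because $n>q$. Given $\mathbf h$, draw the rows of $\mathbf Z$ from the centered normal law with $\boldsymbol\Sigma_Z=(\mathbf I_q+\mathbf h\mathbf h^{\rm T})^{-1}$. For a $2\times2$ positive definite matrix $\boldsymbol\Gamma$ and a vector $\mathbf v\in\mathbb R^2$, set

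$$(\mathbf x_1,\mathbf y)=\mathbf Z\mathbf h\mathbf v^{\rm T}+\boldsymbol\Xi,$$

where $\boldsymbol\Xi$ is independent of $(\mathbf h,\mathbf Z)$ and has independent $N(\mathbf 0,\boldsymbol\Gamma)$ rows. Denote the resulting law of the data by $Q(\boldsymbol\Gamma,\mathbf v)$. It is a mixture of models (3), and it is a mixture of null models when $\boldsymbol\Gamma$ is diagonal.

**Lemma 6.3.** *Assume (A1) and (A3). For $i=0,1$, let $Q_i=Q(\boldsymbol\Gamma_i,\mathbf v_i)$ and $\mathbf K_i=\boldsymbol\Gamma_i+\mathbf v_i\mathbf v_i^{\rm T}$. Let $1+e_1,1+e_2$ be the eigenvalues of $\boldsymbol\Gamma_0^{-1}\boldsymbol\Gamma_1$, and let $1+e_3,1+e_4$ be those of $\mathbf K_0^{-1}\mathbf K_1$. Suppose that every $e_k\to0$, and put*

$$J=\tfrac12\{m(e_1^2+e_2^2)+q(e_3^2+e_4^2)\}.$$

*Then $E_{Q_0}\phi\le\alpha$ implies $E_{Q_1}\phi\le\Phi(\sqrt J-z_\alpha)+o(1)$. This remains true if the conditional laws given $\mathbf Z$ are kept and $\mathbf Z$ is given any other common law on matrices of rank $q$.*

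*Proof.* The factor $\det(\boldsymbol\Sigma_Z)^{-n/2}=(1+\|\mathbf h\|^2)^{n/2}$ cancels the prior density. The joint density of $(\mathbf h,\mathbf Z)$ is therefore proportional to

$$\exp\left\{-\tfrac12\operatorname{tr}(\mathbf Z^{\rm T}\mathbf Z)-\tfrac12\|\mathbf Z\mathbf h\|^2\right\}. \tag{14}$$

So $\mathbf Z\mathbf h\mid\mathbf Z\sim N(\mathbf 0,\mathbf P)$, and the law of $\mathbf Z$ does not depend on $(\boldsymbol\Gamma,\mathbf v)$.

Express $(\mathbf x_1,\mathbf y)$ in an orthonormal basis of $\mathbb R^n$ adapted to $\mathbf P$. Under $Q_i$, this gives $q$ rows from $N(\mathbf 0,\mathbf K_i)$ and $m$ rows from $N(\mathbf 0,\boldsymbol\Gamma_i)$, independent of each other and of $\mathbf Z$. Hence $\mathbf Z$ serves only as randomization.

After simultaneous diagonalization, the likelihood ratio depends on four independent sums of squares $W_k$, with $(n_1,\ldots,n_4)=(m,m,q,q)$ degrees of freedom. Each $W_k$ is $\chi^2_{n_k}$ under $Q_0$ and $(1+e_k)\chi^2_{n_k}$ under $Q_1$. The case $J=0$ is trivial. Otherwise, the likelihood ratio is increasing in

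$$W=\sum_kc_k\frac{W_k-n_k}{\sqrt{2n_k}},$$

where $(c_k)$ is the unit vector in the direction of $\big(\sqrt{n_k}\,e_k/(1+e_k)\big)$.

Under $Q_0$, $W$ is standard normal up to a negligible term. By Lemma 6.1, its critical value is $z_\alpha+o(1)$. Under $Q_1$, the variable $W-\sum_kc_ke_k\sqrt{n_k/2}$ is asymptotically standard normal. The subtracted shift is at most $\sqrt J$ by the Cauchy–Schwarz inequality. The Neyman–Pearson lemma completes the proof. □

*Proof of Theorem 3.1 and Corollary 3.2.* We first prove attainment. The test $\phi_w$ is honest by Lemma 2.1. For the stated weight, Lemma 6.2 gives

$$\frac{T_1+wT_2}{\sqrt{1+w^2}}\ge\Delta(\rho,\lambda)+\frac{H_1+wH_2}{\sqrt{1+w^2}}-o_P(1) \tag{15}$$

on $\mathcal W(\rho,\lambda)$. When $\lambda\ge q\rho$, the weight is zero and only the expansion of $T_1$ is used. Since $z_{\alpha'}=z_\alpha+o(1)$, the power is at least $\Phi(\Delta-z_\alpha)-o(1)$.

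For the converse, put

$$\ell=(1-n^{-1/4})\min(\rho,\lambda/q),\qquad\bar\rho=\rho-\ell,\qquad t=\frac{q\bar\rho}{n+m}.$$

With $\mathbf f_\pm=(1,\pm1)^{\rm T}/\sqrt2$, take

$$\boldsymbol\Gamma_1=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\quad\mathbf v_1=\sqrt\ell\,\mathbf f_-,\qquad\boldsymbol\Gamma_0=(1-t)\mathbf I_2,\quad\mathbf v_0=\sqrt{\rho+t}\,\mathbf f_+. \tag{16}$$

Every honest test has $E_{Q_0}\phi\le\alpha$.

Each component of $Q_1$ has partial correlation $\rho$. Taking $\mathcal S=\emptyset$ in (4) bounds its energy by

$$n\ell\,\mathbf h^{\rm T}\boldsymbol\Sigma_Z\mathbf h=n\ell\,\frac{\|\mathbf h\|^2}{1+\|\mathbf h\|^2}.$$

The last fraction is Beta$(q/2,m/2)$, and so equals $q/n+O_P(n^{-1/2})$. Thus the component belongs to $\mathcal W(\rho,\lambda)$ with prior probability tending to one. It follows that

$$\inf_{\vartheta\in\mathcal W(\rho,\lambda)}E_\vartheta\phi\le E_{Q_1}\phi+o(1).$$

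In the basis $(\mathbf f_+,\mathbf f_-)$,

$$\boldsymbol\Gamma_1=\operatorname{diag}(1+\rho,1-\rho),\quad\mathbf K_1=\operatorname{diag}(1+\rho,1-\bar\rho),\quad\mathbf K_0=\operatorname{diag}(1+\rho,1-t).$$

Therefore

$$J=\frac{m(\rho+t)^2+m(\rho-t)^2+q(\bar\rho-t)^2}{2(1-t)^2}=\frac{m\rho^2+\nu\bar\rho^2}{(1-t)^2}.$$

We have $|\bar\rho-(\rho-\lambda/q)_+|\le n^{-1/4}\rho$ and $t\le\rho$. By (A4), $\sqrt J=\Delta(\rho,\lambda)+o(1)$, and Lemma 6.3 proves the theorem.

The corollary follows from $\Delta(\rho,0)=\sqrt{n_H}\,\rho$ and the case $\lambda=0$ of Lemma 6.2. □

*Proof of Theorem 3.3.* Since $\alpha\to0$, we have $c_*\le\{2\log(1/\alpha')\}^{1/2}=z_\alpha+o(1)$. By passing to subsequences, we may suppose that $\rho/\sqrt{\log p/n}$ is either bounded or tends to infinity.

In the first case, note that for every $w\ge0$,

$$\{(T_1)_+^2+(T_2)_+^2\}^{1/2}\ge\frac{T_1+wT_2}{\sqrt{1+w^2}}.$$

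The claim then follows from (15) with $\lambda=\Lambda_s(\vartheta)$.

In the second case, (10) gives $r=\rho+O_P(n^{-1/2})$. By Lemma 6.1 and monotonicity, $T_1$ exceeds any fixed multiple of $\sqrt{\log n}$ with probability tending to one. So the power tends to one. □

*Proof of Theorem 3.4.* (i) For the given $\vartheta$, consider the transformation

$$(\mathbf Z,\mathbf x_1,\mathbf y)\mapsto\left(\mathbf Z\boldsymbol\Sigma_Z^{-1/2},\ (\mathbf x_1-\mathbf Z\boldsymbol\gamma)/\tau,\ (\mathbf y-\mathbf Z\boldsymbol\delta)/\omega\right).$$

It maps the model onto itself and preserves $\rho$. We may therefore assume $\boldsymbol\Sigma_Z=\mathbf I_q$, $\boldsymbol\gamma=\boldsymbol\delta=\mathbf 0$ and $\tau=\omega=1$.

Use (16) with $\ell=0$. Let $\tilde Q_i$ have the same conditional law given $\mathbf Z$ as $Q_i$, but with standard Gaussian $\mathbf Z$. Then $\tilde Q_1$ is the law of the data under $\vartheta$. If $\phi$ has conditional level $\alpha$, then $E_{\tilde Q_0}\phi\le\alpha$, and Lemma 6.3 applies.

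Now let $\alpha\to0$. Write $\tilde E$ for expectation under standard Gaussian $\mathbf Z$. Integrating (14) over $\mathbf h$ gives

$$g=\frac{d\tilde Q_0}{dQ_0}=\det(\mathbf Z^{\rm T}\mathbf Z)^{1/2}\ \tilde E\det(\mathbf Z^{\rm T}\mathbf Z)^{-1/2}.$$

For standard Gaussian $\mathbf Z$, the determinant is a product of independent $\chi^2_k$ variables, $k=m+1,\ldots,n$. By Jensen's inequality,

$$\tilde Eg\le\prod_{k=m+1}^n\left(\frac k{k-2}\right)^{1/2}\le\frac n{m-1}.$$

For fixed $L>1$, the test $\phi\,1\{g\le L\}$ has size at most $L\alpha$ under $\tilde Q_0$. Lemma 6.3 and Markov's inequality give

$$E_\vartheta\phi\le\Phi(\sqrt{n_H}\,\rho-z_{L\alpha})+\frac n{(m-1)L}+o(1).$$

Here $z_{L\alpha}=z_\alpha+o(1)$ because $\alpha\to0$. Let $n\to\infty$ and then $L\to\infty$.

(ii) Keep $\boldsymbol\Gamma_1$ as in (16), so that $\beta_1=\rho$. For the first class take

$$\mathbf v_1=(1,\rho)^{\rm T},\qquad\boldsymbol\Gamma_0=\operatorname{diag}(1,1-3\rho^2),\qquad\mathbf v_0=(1,2\rho)^{\rm T}.$$

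Every component of $Q_1$ then has $\boldsymbol\delta=\beta_1\boldsymbol\gamma$, that is, $\beta_2=\cdots=\beta_p=0$. For the second class take

$$\mathbf v_1=(0,1)^{\rm T},\qquad\boldsymbol\Gamma_0=\operatorname{diag}(1-\rho^2,1),\qquad\mathbf v_0=(\rho,1)^{\rm T},$$

so that every component of $Q_1$ has $\boldsymbol\gamma=\mathbf 0$.

In both cases $\mathbf K_0=\mathbf K_1$, and $e_1,e_2$ equal $\pm\rho+O(\rho^2)$. Hence $\sqrt J=\sqrt m\rho+o(1)$, and Lemma 6.3 gives the result. □

*Proof of Corollary 3.5.* The error guarantee follows from Lemma 2.1. We have $\sqrt{n_H}\,\rho^*=\sqrt{2\log p}$, and $z_\alpha=\sqrt{2\log p}+o(1)$ when $\alpha$ is a constant multiple of $1/p$. The two remaining claims follow from Theorem 3.3 with $\Lambda_s=0$ and from Theorem 3.4(i). □

*Proof of Theorem 3.6.* By Chebyshev's inequality for quadratic forms, $a_i=1+O_P(n^{-1/2})$. Put

$$D^\circ=\|\mathbf P(a_1\boldsymbol\xi_1-a_2\boldsymbol\xi_2)\|^2/(2q).$$

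Let $\boldsymbol\Pi'_{\mathcal S}$ project on the nonrandom span of $\mathbf Z\boldsymbol\gamma$, $\mathbf Z\boldsymbol\delta$ and the columns indexed by $\mathcal S$. By (R1), a union bound and (A2),

$$\max_{|\mathcal S|\le s}\|\boldsymbol\Pi'_{\mathcal S}\boldsymbol\xi_i\|^2=o_P(\sqrt n),\qquad i=1,2.$$

The distance argument in the proof of Lemma 2.1 then gives $D\ge D^\circ-o_P(n^{-1/2})$ for every selection rule. In the sparse case, comparison with the true support shows that the default rule also satisfies $D\le D^\circ$.

Let $\mathbf A=\mathbf P/q-\mathbf M/m$, which has trace zero. We have the exact identity

$$D^\circ=1+\tfrac12\sum_{i=1}^2a_i^2\,\boldsymbol\xi_i^{\rm T}\mathbf A\boldsymbol\xi_i-a_1a_2\,\boldsymbol\xi_1^{\rm T}\mathbf P\boldsymbol\xi_2/q.$$

For $\rho=O(n^{-1/2})$, including $\rho=0$, it follows that

$$\sqrt\nu(1-D^\circ)=\sqrt\nu\rho+H_2'+o_P(1),\qquad\sqrt m\,r=\sqrt m\rho+H_1'+o_P(1),$$

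where

$$H_1'=\frac{\boldsymbol\xi_1^{\rm T}\mathbf M\boldsymbol\eta}{\sqrt m},\qquad H_2'=\sqrt\nu\left(\frac{\boldsymbol\xi_1^{\rm T}\mathbf P\boldsymbol\eta}q-\frac{\boldsymbol\xi_1^{\rm T}\mathbf A\boldsymbol\xi_1+\boldsymbol\eta^{\rm T}\mathbf A\boldsymbol\eta}2\right).$$

Since $A_{ii}=n(P_{ii}-q/n)/(mq)$, the diagonal part of $H_2'$ has mean zero and variance $O(n\sum_iA_{ii}^2)=o(1)$. After it is removed, $H_1'$ and $H_2'$ are quadratic forms in $(\boldsymbol\xi_1,\boldsymbol\eta)$ with zero diagonal and operator norm $O(n^{-1/2})$. They are uncorrelated because $\mathbf P\mathbf M=\mathbf 0$. Their variances are $1$ and $\nu(1/q+\operatorname{tr}\mathbf A^2)+o(1)=1+o(1)$.

By (R3) and the Cramér–Wold device, $(H_1',H_2')$ converges in law to $N(\mathbf 0,\mathbf I_2)$. Lemma 6.1 now gives

$$\frac{T_1+w_0T_2}{\sqrt{1+w_0^2}}\le\sqrt{n_H}\,\rho+\frac{H_1'+w_0H_2'}{\sqrt{1+w_0^2}}+o_P(1),$$

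with equality in the sparse case under the default rule. Both claims follow. □
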